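# A Short Proof of the Reduction to Small Subproblems in Truncated $L_2$ Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note is about the theorem behind the robust fitting method of Ask, Enqvist and Kahl. For differentiable residuals on an embedded $d$-dimensional manifold, with bounded inlier regions, it states that every feasible inlier/outlier partition with at least one inlier is feasible at a Fritz John point of a subproblem with at most $d$ residuals. The original proof combines the Fritz John theorem, Carathéodory's theorem and an exchange argument. We show that a single linear dependence is enough.

The original proof also yields a little more than is stated: the subproblem can inherit its labels from the partition. We recover this, under the same assumptions, by a short induction. Both arguments use only basic calculus and linear algebra.

## 1. Introduction

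Fitting a model under the truncated $L_2$-norm becomes ordinary least squares once the inliers are known, but $n$ measurements offer $2^n$ candidate inlier sets. Ask, Enqvist and Kahl [1, Theorem 1] showed that, under smoothness and boundedness conditions, the sets that actually occur can be read off from subproblems with at most $d$ measurements, where $d$ is the dimension of the model.

Their proof minimizes an auxiliary function over the region belonging to a partition. The Fritz John theorem gives a non-negative relation between gradients, which is projected to the tangent space. Two applications of Carathéodory's theorem and an exchange step then shorten the relation. Nearly all of this work goes into obtaining non-negative coefficients and keeping them non-negative.

However, a residual that lies exactly on the threshold satisfies both the inlier constraint and the outlier constraint, and these have opposite gradients. A negative coefficient can therefore be repaired by changing a label.

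**Related work.** Polynomial-time inlier maximization was developed in [9, 4], and the auxiliary goal function comes from [4]. A journal treatment is given in [5]. As we recall them, [4, 5] describe candidate points by linear dependence of gradients, without sign conditions, and we claim no credit for that idea. We have not been able to consult their full texts, so our step-by-step comparison is with [1]. For continuously differentiable inequalities in $\mathbb{R}^d$, a multiplier rule with at most $d$ constraints goes back to John [7].

Our Lemma 1 is the usual first step towards optimality conditions [3]. The solvability of a system with independent gradients is used in a similar way in [8]. The statement of our Lemma 2 is known, being Gordan's alternative [6] combined with [1, Lemma 2]. Its proof borrows the device of restricting to the kernel of the last form from algebraic proofs of Farkas' lemma, such as Bartl's [2]. A related argument of Conforti, Di Summa and Zambelli is presented in [10, Section 10].

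**Contributions.** The first contribution is a proof of [1, Theorem 1], exactly as stated there, in which relabelling supplies the signs (Section 3). It uses no multiplier theorem, no theorem of the alternative and no convexity.

The second is a direct proof of the version with inherited labels (Section 4). There, one induction produces the multipliers, their signs and the bound $d$ together, so no long relation has to be shortened.

## 2. Problem Formulation

The setting is that of [1]. The models form a set
$$D=\{\theta\in\mathbb{R}^m : h_j(\theta)=0 \text{ for all } j\},$$
defined by finitely many equations. We are given residual functions $r_1,\dots,r_n$, a threshold $\epsilon>0$ and an arbitrary differentiable goal function $f$, which stays fixed throughout.

**Definition 1.** *For disjoint sets $I,O\subseteq\{1,\dots,n\}$, put*
$$g_i=r_i-\epsilon\quad(i\in I),\qquad g_i=\epsilon-r_i\quad(i\in O),$$
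*and let $D(I,O)$ consist of the $\theta\in D$ with $g_i(\theta)\le 0$ for all $i\in I\cup O$.*

**Problem 1** (Problem 3 in [1]). *Minimize $f$ over $D(I,O)$.*

We call $(I,O)$ an *instance* and $|I\cup O|$ its *size*.

**Definition 2.** *A point $\theta\in D(I,O)$ is an* FJ-point *of the instance $(I,O)$ if*
$$\mu_0\nabla f(\theta)+\sum_{i\in I\cup O}\mu_i\nabla g_i(\theta)+\sum_j\lambda_j\nabla h_j(\theta)=0 \tag{1}$$
*for some multipliers, not all zero, with $\mu_0\ge0$, $\mu_i\ge 0$ and $\mu_ig_i(\theta)=0$.*

**Condition 1.** *The $h_j$ are continuously differentiable and embed $D$ in $\mathbb{R}^m$ as a $d$-dimensional manifold. The $g_i$ are differentiable.*

**Condition 2.** *The set $D(I,O)$ is bounded whenever $I\neq\emptyset$.*

**A reformulation.** The tangent space $T$ at $\theta\in D$ is the $d$-dimensional space of velocities at $\theta$ of differentiable curves in $D$. As in [1], the embedding in Condition 1 means that the $\nabla h_j(\theta)$ span $T^\perp$.¹ Define linear forms on $T$ by
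$$a_0(u)=\nabla f(\theta)\cdot u,\qquad a_i(u)=\nabla g_i(\theta)\cdot u .$$
For given $\mu$, equation (1) can then be solved for the $\lambda_j$ exactly when
$$\mu_0a_0+\sum_{i\in I\cup O}\mu_ia_i=0\quad\text{on } T. \tag{2}$$

¹ This reading loses no generality, since we use it only at the point $\theta$ that is to be an FJ-point. If the $\nabla h_j(\theta)$ are independent, they span $T^\perp$ by the implicit function theorem. If they are dependent, $\theta$ is already an FJ-point of the instance of size $0$, with $\mu_0=0$.

## 3. Reduction to Small Instances

The following is Theorem 1 of [1].

**Theorem 1.** *Suppose that Conditions 1 and 2 hold. Let $(I,O)$ be a partition of $\{1,\dots,n\}$ with $I\ne\emptyset$ and $D(I,O)\neq\emptyset$. Then $D(I,O)$ contains an FJ-point of an instance of size at most $d$.*

The set $D(I,O)$ is non-empty, closed and bounded, so $f$ attains a minimum on it. Fix any minimizer $\theta$, and let $A=\{i: r_i(\theta)=\epsilon\}$ be the set of active residuals.

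**Lemma 1.** *No $u\in T$ has $a_i(u)<0$ for all $i\in\{0\}\cup A$.*

*Proof.* Given such a $u$, take a curve $\gamma$ in $D$ with $\gamma(0)=\theta$ and $\gamma'(0)=u$. For small $t>0$, the function $f$ and the active $g_i$ are smaller at $\gamma(t)$ than at $\theta$. The other $g_i$ remain negative by continuity. So $\gamma(t)\in D(I,O)$ and $f(\gamma(t))<f(\theta)$, a contradiction. □

*Proof (Theorem 1).* Let $B$ be any subset of $A$ with $\min(d,|A|)$ elements. The forms $a_i$, $i\in\{0\}\cup B$, are linearly dependent. Indeed, if $|B|=d$, they are $d+1$ forms on a space of dimension $d$. Otherwise $B=A$, and independence would let us solve $a_i(u)=-1$ for all $i\in\{0\}\cup A$, contrary to Lemma 1. Hence
$$\mu_0a_0+\sum_{i\in B}\mu_ia_i=0$$
with real coefficients, not all zero. Negating the relation if necessary, we may assume $\mu_0\ge0$.

Start from the instance $(I\cap B,\,O\cap B)$ and move each $i$ with $\mu_i<0$ to the other set. This replaces $g_i$ by $-g_i$, so the new instance satisfies (2) with multipliers $\mu_0$ and $|\mu_i|$. All its constraints vanish at $\theta$, which gives feasibility and $|\mu_i|\,g_i(\theta)=0$. Thus $\theta$ is an FJ-point of an instance of size $|B|\le d$. □

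Only the small instance is relabelled. The point $\theta$ still lies in the original region $D(I,O)$, as the theorem requires.

## 4. Inherited Labels

Theorem 1 is what the two algorithms of [1] need, since they run through all instances of size at most $d$. The proof in [1] also shows that no label has to change, which matters if the signs of the multipliers are used to discard candidate partitions. This version has a short direct proof too.

**Theorem 2.** *Under the assumptions of Theorem 1, every minimizer of $f$ over $D(I,O)$ is an FJ-point of an instance $(I',O')$ of size at most $d$ with $I'\subseteq I$ and $O'\subseteq O$.*

The idea is that each constraint we keep uses up one dimension.

**Lemma 2.** *Let $a_0,\dots,a_k$ be linear forms on a real vector space of dimension $d$, and suppose that no vector makes them all negative. Then $\sum_{i=0}^k\mu_ia_i=0$ for some $\mu_i\ge0$, not all zero, with at most $d$ of $\mu_1,\dots,\mu_k$ non-zero.*

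*Proof.* We use induction on $k$, for all $d$ at once. If $a_0=0$, this is itself the required relation. That covers $k=0$ and $d=0$, so let $k,d\ge1$. If $a_k=0$, we are done in the same way. If no vector makes $a_0,\dots,a_{k-1}$ all negative, we drop $a_k$ and use induction. So assume that $a_k\neq0$ and that some $v$ makes $a_0,\dots,a_{k-1}$ negative. Then $a_k(v)\ge0$.

No vector in the hyperplane $H=\ker a_k$ makes $a_0,\dots,a_{k-1}$ all negative, since a small step off $H$ would then make $a_k$ negative as well. Induction, applied on $H$, gives a form
$$b=\sum_{i=0}^{k-1}\mu_ia_i$$
that vanishes on $H$. Here the $\mu_i\ge0$ are not all zero, and at most $d-1$ of $\mu_1,\dots,\mu_{k-1}$ are non-zero. Since $b$ vanishes on $\ker a_k$, we have $b+\mu_ka_k=0$ for some real $\mu_k$. Evaluating at $v$ gives $\mu_ka_k(v)=-b(v)>0$, so $\mu_k>0$. □

*Proof (Theorem 2).* By Lemma 1, we can apply Lemma 2 to $a_0$ and the $a_i$, $i\in A$. Let $B$ consist of the at most $d$ indices in $A$ with non-zero multipliers. The instance $(I\cap B,\,O\cap B)$ satisfies (2), and all its constraints vanish at $\theta$. □

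## 5. Applications

For completeness, we recall how the complexity bounds of [1] follow from Theorem 1. Besides Conditions 1 and 2, they rest on the following assumptions, with $d$ fixed and constants independent of $n$.

- The residuals are non-negative, and each can be evaluated in constant time.
- Each instance of size at most $d$ has $\mathcal{O}(1)$ FJ-points, computable in constant time.
- At most $d$ residuals equal $\epsilon$ at any of these points.

There are $\sum_{j\le d}2^j\binom nj=\mathcal{O}(n^d)$ such instances, and each FJ-point lies in $D(I,O)$ for at most $2^d$ partitions $(I,O)$. This gives a list of $\mathcal{O}(n^d)$ sets $I$. By Theorem 1, the list contains every non-empty inlier set $\{i:r_i(\theta)\le\epsilon\}$, $\theta\in D$.

### 5.1. A Single Model

Suppose also that, for each non-empty $I$, a minimizer $\theta_I$ of $\sum_{i\in I}r_i^2$ over $D$ can be found in $\mathcal{O}(n)$ time. Write
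$$L=\sum_{i=1}^n\min(r_i^2,\epsilon^2),\qquad L_I=\sum_{i\in I}r_i^2+(n-|I|)\,\epsilon^2 .$$
If $\theta$ has the non-empty inlier set $I$, then
$$L(\theta_I)\le L_I(\theta_I)\le L_I(\theta)=L(\theta).$$
A model without inliers has the largest possible loss, $n\epsilon^2$. So either no model has an inlier and all models are optimal, or the best $\theta_I$ from the list minimizes the truncated loss $L$. The total time is $\mathcal{O}(n^{d+1})$.

### 5.2. Multiple Models

Now we seek $k$ models that together have as many inliers as possible. Leave aside the trivial case where no model has an inlier. In an optimal solution, replace each model that has inliers by the FJ-point that Theorem 1 gives for its partition. Replace the other models by arbitrary FJ-points of instances of size at most $d$. No inlier is lost, so it suffices to test all $k$-tuples of these FJ-points. For fixed $k$, this takes $\mathcal{O}(n^{kd+1})$ time.

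## 6. Conclusions

Under its original conditions, the reduction theorem of [1] follows from the absence of a common descent direction, a dimension count and the freedom to label a residual on the threshold either way. If the labels are to be kept, one induction replaces the Fritz John theorem, Carathéodory's theorem and the exchange step. The algorithms of [1] are unchanged, as are the finiteness and genericity assumptions behind their running times.
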